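# A Short Convergence Proof for Distributed Policy Gradient with Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Zhao, Lei, Li and Chen for distributed policy gradient with variance reduction and gradient tracking in multi-agent reinforcement learning (MARL). We measure entire error sequences in one mean-square norm. The consensus error is then controlled by the triangle inequality, and one ascent inequality completes the proof. We also show that the theorem as stated is false for large networks, because it omits the noise that each new reference gradient injects into the tracker. Our bound holds for every network size, under weaker parameter conditions, and contains one additional term for this noise. It implies the original inequality, with its original constants, under an explicit condition on the number of agents.

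## I. Introduction

Reinforcement learning improves a policy using trajectories sampled from an environment. In collaborative MARL, several agents act in the same environment and seek a common policy that maximizes their average return. Rewards are private, so each agent can estimate only its own part of the gradient.

Zhao, Lei, Li and Chen [1] proposed an algorithm for this problem that combines local variance reduction with gradient tracking. Their main result, [1, Theorem 1], bounds the mean-squared gradient at the output. Its proof diagonalizes a matrix recursion, accumulates errors separately over inner and outer loops, and telescopes with iteration-dependent weights. We give a proof that needs none of these steps and corrects an error in the statement.

### A. Related Work

*1) Multi-agent reinforcement learning:* Tracking-based policy gradient methods were also studied by Jiang et al. [2] and Chen et al. [3]. They use momentum estimators, so their results concern different algorithms. We know of no other proof of the theorem in [1].

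*2) Policy gradient:* Papini et al. [4] combined the G(PO)MDP estimator [5] with stochastic variance-reduced gradients [6] through importance weights. Xu, Gao and Gu [7] bounded the variance of these weights by the squared distance between parameters. Lemma 1 below is their estimate in substance, and we include a proof.

*3) Distributed stochastic optimization:* Bounding whole error sequences in terms of one another and then closing the loop is a known idea. It appears in the deterministic tracking analyses of Xu et al. [8] and Nedić, Olshevsky and Shi [9], and we apply it in mean square. The ascent inequality with a conditional mean, and the bound of a drift by a sum of steps, are standard; see Xin, Khan and Kar [10], [11]. Non-convex tracking with exact reference gradients was analyzed through coupled recursions in [11], [12]. Recent Lyapunov analyses [13], [14] treat stochastic tracking without variance reduction. Their bounds, like ours, contain a noise term that does not decrease with the number of agents.

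### B. Contribution

We first prove a convergence bound from two short lemmas and one ascent inequality (Theorem 1). We then deduce the inequality of [1, Theorem 1] with an explicit correction, which vanishes unless the network is large (Corollary 1). Finally, we give an instance that satisfies all hypotheses of [1, Theorem 1] and violates its conclusion (Proposition 1). The uncorrected statement therefore cannot be proved for all network sizes.

### C. Notation and Organization

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $z=(z_1,\dots,z_n)\in\mathbb R^{nd}$, let $\bar z=\frac1n\sum_i z_i$ and $\hat z=z-\mathbf 1_n\otimes\bar z$. Matrices of size $n\times n$ act blockwise on $\mathbb R^{nd}$, and $\mathbf\Pi=\frac1n\mathbf 1_n\mathbf 1_n^{\rm T}$.

Sections II and III describe the problem and the algorithm. Section IV contains the results and their analysis, Section V the counterexample, and Section VI the conclusion. The lemmas are proved in the appendices.

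## II. Problem Formulation

### A. Multi-agent MDP

Consider a Markov decision process (MDP) with $n$ agents, a shared state $s$, a joint action $a$, bounded local rewards $R_i(s,a)$, discount factor $\gamma$ and horizon $H$. A joint policy $\pi_\theta$, with $\theta\in\mathbb R^d$, generates trajectories $\tau$ with density

$$p(\tau|\theta)=p_0(s^0)\prod_{h=0}^{H-1}\pi_\theta(a^h|s^h)\,P(s^{h+1}|s^h,a^h).$$

### B. Multi-agent Policy Gradient

The local and global performance functions are

$$J_i(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}\sum_{h=0}^{H-1}\gamma^hR_i(s^h,a^h),\qquad J=\frac1n\sum_{i=1}^nJ_i,$$

and $J^*=\sup J$. The problem formulation of [1] writes $J$ as a sum, but its abstract and proof use the average, as we do.

With constant baselines $b^h$, the G(PO)MDP estimator of agent $i$ is

$$g_i(\tau|\theta)=\sum_{h=0}^{H-1}\Big(\sum_{l=0}^h\nabla\log\pi_\theta(a^l|s^l)\Big)\big(\gamma^hR_i(s^h,a^h)-b^h\big).\tag{1}$$

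It is unbiased, that is, $\mathbb E_{\tau\sim p(\cdot|\theta)}\,g_i(\tau|\theta)=\nabla J_i(\theta)$ [4], [5]. The importance weight is $\omega(\tau|\theta,\theta')=p(\tau|\theta')/p(\tau|\theta)$.

## III. Distributed Policy Gradient with Variance Reduction and Gradient Tracking

We write the algorithm of [1] with a single time index. It runs for $S$ epochs of length $K$, and $T=KS$. Our $\theta_{sK+k}$ is $\theta_k^{s+1}$ in [1], and likewise for $v$ and $y$. The reference time of step $t\ge1$ is $r(t)=K\lfloor(t-1)/K\rfloor$, and $r(0)=0$.

**Algorithm 1** ([1]). Fix a weight matrix $\mathbf W$, a step size $\alpha$, batch sizes $M$ and $B$, and initial parameters $\theta_{i,0}$. Set $y_{i,0}=v_{i,0}=\nabla J_i(\theta_{i,0})$. For $t=1,\dots,T$, with $r=r(t)$, do the following.

1. If $t=r+1$, each agent $i$ samples $M$ trajectories from $p(\cdot|\theta_{i,r})$ and stores the mean $\mu_{i,r}$ of $g_i(\cdot|\theta_{i,r})$ over them.
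2. The parameters are updated by
$$\theta_t=\mathbf W\theta_{t-1}+\alpha y_{t-1}.\tag{2}$$
3. Each agent samples $B$ trajectories $\tau_{i,b}$ from $p(\cdot|\theta_{i,t})$ and computes
$$v_{i,t}=\mu_{i,r}+\frac1B\sum_{b=1}^B\Big(g_i(\tau_{i,b}|\theta_{i,t})-\omega(\tau_{i,b}|\theta_{i,t},\theta_{i,r})\,g_i(\tau_{i,b}|\theta_{i,r})\Big).\tag{3}$$
4. The trackers are updated by
$$y_t=\mathbf Wy_{t-1}+v_t-v_{t-1}.\tag{4}$$

The averaged output is $\bar\theta_{\rm out}=\bar\theta_t$, with $t$ uniform on $\{0,\dots,T-1\}$.

Given the past, the trajectories drawn in each sampling step are independent, both within and across agents. We take $\theta_0$ deterministic. The random case follows by conditioning.

## IV. Theoretical Results

### A. Assumptions

We use the four assumptions of [1].

**Assumption 1:** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le F$.

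**Assumption 2:** For all $i,\theta$ and $\tau\sim p(\cdot|\theta)$, we have $\mathbb E\|g_i(\tau|\theta)-\nabla J_i(\theta)\|^2\le V$.

**Assumption 3:** For all $\theta,\theta'$ and $\tau\sim p(\cdot|\theta)$, we have $\operatorname{Var}[\omega(\tau|\theta,\theta')]\le W_\omega$.

**Assumption 4:** The matrix $\mathbf W$ is a doubly stochastic weight matrix of a connected undirected graph, and $\sigma=\|\mathbf W-\mathbf\Pi\|<1$.

We write $\rho=1-\sigma$.

### B. Preliminaries

By (1) and Assumption 1, there are constants $C_g,L_g>0$ such that every $g_i(\tau|\cdot)$ is bounded by $C_g$ and is $L_g$-Lipschitz. As in [1], put

$$C_\omega=H(2HG^2+F)(W_\omega+1),\qquad \Psi=2(C_g^2C_\omega+L_g^2).$$

**Lemma 1:** For $\tau\sim p(\cdot|\theta)$, the vector $d_i=g_i(\tau|\theta)-\omega(\tau|\theta,\theta')g_i(\tau|\theta')$ satisfies

$$\mathbb E\,d_i=\nabla J_i(\theta)-\nabla J_i(\theta'),\qquad\mathbb E\|d_i\|^2\le\Psi\|\theta-\theta'\|^2.$$

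In particular, $\nabla J_i$ is $\sqrt\Psi$-Lipschitz.

The proof is in Appendix A. Let $L>0$ be any common Lipschitz constant of the $\nabla J_i$. Lemma 1 shows that it can always be chosen with $L^2\le\Psi$.

Averaging (2) and (4) over the agents, and using $y_0=v_0$, gives

$$\bar y_t=\bar v_t,\qquad\bar\theta_{t+1}=\bar\theta_t+\alpha\bar v_t.\tag{5}$$

We measure the initial disagreement by

$$X_0=\frac{\|\hat\theta_0\|}{\sqrt{nT}},\qquad Y_0=\frac{\|\hat y_0\|}{\sqrt{nT}}.$$

### C. Convergence Results

**Theorem 1:** Let Assumptions 1–4 hold, and suppose that

$$0<\alpha\le\min\left\{\frac1{2L},\ \frac{\rho^2}{36\sqrt{\Psi K}},\ \frac16\Big(\frac{\rho^4}{L\Psi K^2}\Big)^{1/3}\right\},\qquad B\ge\frac{54\alpha\Psi K^2}{nL}.\tag{6}$$

Then Algorithm 1 satisfies

$$\mathbb E\|\nabla J(\bar\theta_{\rm out})\|^2\le\frac{2(J^*-J(\bar\theta_0))}{\alpha T}+\frac{3V}{2Mn}+\frac{20L^2}{\rho^2}X_0^2+\frac{20\alpha^2L^2}{\rho^4}Y_0^2+\frac{40\alpha^2L^2V}{\rho^4MK}.\tag{7}$$

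For comparison we recall the statement of [1, Theorem 1]. Put $\delta=1-\sigma^2$ and $\kappa=\delta^2+24\delta$. Its hypotheses are Assumptions 1–4 and

$$\begin{aligned}
&0<\alpha<\min\left\{\frac{\delta^2}{24\sqrt[3]{4\Psi K^2L\kappa}},\ \frac{\delta^2}{96\sqrt{3\Psi K}},\ \frac1{2L}\right\},\\
&B\ge\max\left\{\frac{54\alpha\Psi K^2}{nL},\ \frac{36\alpha^3\Psi^2K^2\kappa}{nL\,(\delta^6/4608-12\alpha^3\Psi K^2L\kappa)}\right\}.
\end{aligned}\tag{8}$$

Its conclusion is

$$\mathbb E\|\nabla J(\bar\theta_{\rm out})\|^2\le\frac{2(J^*-J(\bar\theta_0))}{\alpha T}+\frac{2V}{Mn}+2\nu_1X_0^2+2\alpha^2\nu_2Y_0^2.\tag{9}$$

Here, with $\Lambda=L^2+\frac{3\Psi}{Bn}$ and $\Xi=\frac{\delta^4}{64}-48\alpha^2\Psi K$,

$$\begin{aligned}
\Xi\,\nu_1&=\frac{1536\alpha^2\Psi K\Lambda}{\delta^2}\Big(\frac3K+\frac{17-\sigma^2}4-\frac{9216\alpha^2\Psi}{\delta^4}\Big)+\Lambda\delta^2+\frac{3\alpha K}{Bn},\\
\Xi\,\nu_2&=\frac{3\Psi K\delta}{Bn}+16\Lambda\Big(3+\frac{384\alpha^2\Psi K}{\delta^3}\Big).
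\end{aligned}$$

**Corollary 1:** Let Assumptions 1–4 and (8) hold.

(i) For every $n$, inequality (9) holds after adding
$$\max\Big\{0,\ \frac{40\alpha^2L^2V}{\rho^4MK}-\frac V{2Mn}\Big\}$$
to its right side. In particular, (9) holds as stated whenever $80n\alpha^2L^2\le\rho^4K$.

(ii) If $L^2\le\Psi$, then (9) holds with $\frac{2V}{Mn}$ replaced by $\frac{2V}{M\min\{n,\,21K^2\}}$. In particular, it holds as stated for $n\le21K^2$.

*Proof.* Since $\delta\le\min\{1,2\rho\}$ and $\kappa\ge24\delta$, condition (8) gives

$$\alpha^2\Psi K<\frac{\delta^4}{27648}\le\frac{\rho^4}{1728},\qquad\alpha^3L\Psi K^2<\frac{\delta^5}{4\cdot24^4}\le\frac{\rho^4}{82944}.$$

Hence (6) holds. The first of these bounds also gives $0<\Xi\le\delta^4/64$ and $9216\alpha^2\Psi/\delta^4<1/3$. Dropping nonnegative terms, we obtain

$$2\nu_1\ge\frac{128L^2}{\delta^2}\ge\frac{32L^2}{\rho^2},\qquad2\nu_2\ge\frac{6144L^2}{\delta^4}\ge\frac{384L^2}{\rho^4}.$$

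Thus (7) implies (i). If $L^2\le\Psi$, the last term of (7) is at most $\frac{40V}{1728MK^2}\le\frac{V}{2M\cdot21K^2}$, which gives (ii). ∎

**Remark 1:** Section V shows that the correction cannot be dropped for large $n$. We do not claim that its size is optimal. We also make no claim about the sample complexity in [1, Corollary 1], whose derivation treats $\alpha$ as a constant although (8) forces $\alpha=O(K^{-2/3})$.

### D. Convergence Analysis

For a sequence $a=(a_t)$ of random vectors in $\mathbb R^{nd}$, define

$$\|a\|_T^2=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\|a_t\|^2,$$

and let $\langle\cdot,\cdot\rangle_T$ be the corresponding inner product. A sequence in $\mathbb R^d$ is identified with $n$ copies of itself. Delaying a sequence and padding it with zeros does not increase its norm. Hence the difference sequence, defined by $\Delta a_t=a_t-a_{t-1}$ and $\Delta a_0=0$, satisfies $\|\Delta a\|_T\le2\|a\|_T$. All norms below are finite, because $g_i$ is bounded and $\omega$ has bounded variance.

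Split the estimator as

$$v_{i,t}=\nabla J_i(\theta_{i,t})+\zeta_{i,t}+\xi_{i,t}.\tag{10}$$

Here $\zeta_{i,t}=\mu_{i,r(t)}-\nabla J_i(\theta_{i,r(t)})$ is the error of the reference gradient, $\xi_{i,t}$ is the remaining mini-batch error, and $\zeta_0=\xi_0=0$. Let $\mathcal F_t$ be the history just before the mini-batches of step $t$ are drawn, with $\mathcal F_0$ trivial. Then $\theta_t$ and $\zeta_t$ are $\mathcal F_t$-measurable, and $\mathbb E[\xi_t|\mathcal F_t]=0$ by Lemma 1.

The analysis has only two unknowns, the consensus error and the size of the average direction:

$$X=\|\hat\theta\|_T,\qquad U=\|\bar v\|_T.$$

We abbreviate $D=2\sqrt K\,X+\alpha KU$. The first lemma bounds the steps and the sampling errors.

**Lemma 2:** Under Assumptions 1–4, we have $\|\Delta\theta\|_T\le D$ and

$$\|\xi\|_T^2\le\frac{\Psi D^2}B,\qquad\|\bar\xi\|_T^2\le\frac{\Psi D^2}{Bn},\qquad\|\bar\zeta\|_T^2\le\frac V{Mn},\qquad\|\Delta\zeta\|_T^2\le\frac{2V}{MK}.$$

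The proof is in Appendix B-A. The second lemma bounds $X$ in terms of $U$.

**Lemma 3:** Under Assumptions 1–4, if $\alpha\le\rho^2/(36\sqrt{\Psi K})$, then

$$X^2\le\frac6{\rho^4}\Big(\rho^2X_0^2+\alpha^2Y_0^2+\frac{2\alpha^2V}{MK}+9\alpha^4\Psi K^2U^2\Big).$$

The proof is in Appendix B-B. We now prove the theorem.

*Proof of Theorem 1.* Put

$$h_t=\nabla J(\bar\theta_t),\qquad m_t=\bar v_t-\bar\xi_t=\frac1n\sum_i\nabla J_i(\theta_{i,t})+\bar\zeta_t.$$

The left side of (7) is $\|h\|_T^2$. Both $h_t$ and $m_t$ are $\mathcal F_t$-measurable, so both sequences are orthogonal to $\bar\xi$. Therefore $\langle h,\bar v\rangle_T=\langle h,m\rangle_T$ and $\|m\|_T^2=U^2-\|\bar\xi\|_T^2$.

By (5) and $L$-smoothness,

$$J(\bar\theta_{t+1})-J(\bar\theta_t)\ge\alpha\langle h_t,\bar v_t\rangle-\tfrac12\alpha^2L\|\bar v_t\|^2.$$

Summing over $0\le t<T$ and taking expectations gives

$$\frac{2(J^*-J(\bar\theta_0))}{\alpha T}\ge2\langle h,m\rangle_T-\alpha LU^2=\|h\|_T^2+\|m\|_T^2-\|h-m\|_T^2-\alpha LU^2.$$

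Since $2\alpha L\le1$, we have $\|m\|_T^2\ge2\alpha L(U^2-\|\bar\xi\|_T^2)$. Hence

$$\|h\|_T^2+\alpha LU^2\le\frac{2(J^*-J(\bar\theta_0))}{\alpha T}+\|h-m\|_T^2+2\alpha L\|\bar\xi\|_T^2.\tag{11}$$

We bound the last two terms with Lemma 2. Smoothness of the $J_i$ gives

$$\|h-m\|_T^2\le\big(LX+\|\bar\zeta\|_T\big)^2\le3L^2X^2+\frac{3V}{2Mn}.$$

The condition on $B$, together with $D/K\le2X+\alpha U$ and $2\alpha L\le1$, gives

$$2\alpha L\|\bar\xi\|_T^2\le\frac{L^2}{27}(2X+\alpha U)^2\le\frac13L^2X^2+\frac1{27}\alpha LU^2.$$

Substituting both into (11), we obtain

$$\|h\|_T^2+\frac{26}{27}\alpha LU^2\le\frac{2(J^*-J(\bar\theta_0))}{\alpha T}+\frac{3V}{2Mn}+\frac{10}3L^2X^2.$$

By Lemma 3, $\frac{10}3L^2X^2$ is at most the last three terms of (7) plus $180\alpha^4L^2\Psi K^2U^2/\rho^4$. The third step-size bound in (6) makes this extra quantity at most $\frac56\alpha LU^2$. The left side absorbs it, and (7) follows. ∎

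**Remark 2:** A small change to the algorithm restores (9) for every $n$. At the first step of each epoch, multiply the increment $v_t-v_{t-1}$ in (4) by $\mathbf W^q$, at a cost of $q$ extra communication rounds. Identity (5) is unaffected. At these steps, the matrix $\mathbf I-\mathbf\Pi$ in (12) below becomes $(\mathbf I-\mathbf\Pi)\mathbf W^q$, whose norm is at most $\sigma^q$. Since $\Delta\zeta$ vanishes at all other steps, the same proof gives (7) with its last term multiplied by $\sigma^{2q}$. Under (8) and $L^2\le\Psi$, the choice $q=\lceil(\ln n)/(2\rho)\rceil$ therefore yields (9) as stated.

## V. A Counterexample

**Proposition 1:** There are MDPs, one for each $n\ge2$, that satisfy Assumptions 1–4 with $\mathbf W=\mathbf\Pi$ and with all constants independent of $n$, and that have the following property. Fix $M=1$, any $B,K,S$ with $KS\ge4$, and any $\alpha\le1$ satisfying the step-size condition in (8). Start all agents at $\theta=0$. Then, for all sufficiently large $n$, (8) holds and (9) fails.

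*Proof.* Take one state, $H=d=1$, and zero baseline. Agent 1 has three actions, and every other agent has one. Let

$$\big(\pi_\theta(1),\pi_\theta(2),\pi_\theta(3)\big)=\tfrac1{12}\big(2+\cos\theta+\sin\theta,\ \ 4-\sin\theta,\ \ 6-\cos\theta\big).$$

Every agent receives reward $1$ for actions $1$ and $2$, and reward $0$ for action $3$. The probabilities are smooth, periodic and bounded away from zero. Hence Assumptions 1–3 hold with constants independent of $n$, as do the bounds defining $L$, $L_g$ and $C_g$. The lower bound on $B$ in (8) is $O(1/n)$, so (8) holds for large $n$.

Here $J_i(\theta)=J(\theta)=(6+\cos\theta)/12$, which is maximal at $0$. Also $\theta_0=y_0=0$. The right side of (9) thus equals $2V/n$ and tends to zero.

By (2), $\theta_1=0$. The correction in (3) then vanishes at $t=1$, so $y_{i,1}=v_{i,1}=\mu_{i,0}=:\varepsilon_i$. The $\varepsilon_i$ are independent, with mean zero, and take the values $\frac13,-\frac14,0$ with probabilities $\frac3{12},\frac4{12},\frac5{12}$. Next, $\theta_{i,2}=\alpha\varepsilon_i$. Both errors in (10) have mean zero, so

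$$\beta:=\mathbb E\,v_{i,2}=\mathbb E\,J'(\alpha\varepsilon_i)=\frac{4\sin(\alpha/4)-3\sin(\alpha/3)}{144}.$$

We have $\beta>0$ because $(\sin u)/u$ is strictly decreasing on $(0,\pi)$, and $\beta\le\frac1{12}$ because $|J'|\le\frac1{12}$.

The pair $(\varepsilon_i,v_{i,2})$ depends only on the samples of agent $i$. These pairs are therefore bounded, independent and identically distributed, with a law that does not depend on $n$. By (5) and the law of large numbers,

$$\bar\theta_3=\frac\alpha n\sum_{i=1}^n(\varepsilon_i+v_{i,2})\longrightarrow\alpha\beta\quad\text{in probability.}$$

The output equals $\bar\theta_3$ with probability at least $1/T$, and $J'$ is bounded and continuous. Hence

$$\liminf_{n\to\infty}\mathbb E\,|J'(\bar\theta_{\rm out})|^2\ge\frac{\sin^2(\alpha\beta)}{144\,T}>0,$$

and (9) fails for large $n$. ∎

**Remark 3:** The example locates a gap in [1]. The proof of its tracking estimate (Lemma 7 there) cancels the reference gradient in $v_t-v_{t-1}$ at every step. At the first step of an epoch, however, $v_{t-1}$ does not contain the new reference gradient. In the example, that estimate would give $\hat y_1=0$, whereas $y_{i,1}=\varepsilon_i$. The omitted quantity is $\Delta\zeta$, and it is the only source of the last term in (7).

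## VI. Conclusion

Measuring whole sequences in one norm reduces the analysis of Algorithm 1 to two inequalities in the scalars $X$ and $U$. The resulting bound recovers the theorem of [1] whenever $80n\alpha^2L^2\le\rho^4K$. It corrects that theorem for larger networks, where the original statement can fail. The sharp size of the correction remains to be determined.

## Appendix A. Auxiliary Results

*Proof of Lemma 1.* The formula for the mean follows from unbiasedness and a change of measure. For the second moment, let $\theta_u=\theta+u(\theta'-\theta)$. Then

$$\omega(\tau|\theta,\theta')-1=\int_0^1\omega(\tau|\theta,\theta_u)\,\big\langle\nabla\log p(\tau|\theta_u),\,\theta'-\theta\big\rangle\,du.$$

Assumption 1 gives $\|\nabla\log p\|\le HG$. Each weight has mean one, so Assumption 3 bounds its second moment by $W_\omega+1$. By Jensen's inequality,

$$\mathbb E(\omega-1)^2\le H^2G^2(W_\omega+1)\|\theta-\theta'\|^2\le C_\omega\|\theta-\theta'\|^2.$$

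Now write $d_i=\big(g_i(\tau|\theta)-g_i(\tau|\theta')\big)-(\omega-1)g_i(\tau|\theta')$. This gives $\mathbb E\|d_i\|^2\le2(L_g^2+C_g^2C_\omega)\|\theta-\theta'\|^2$. The Lipschitz bound follows from $\|\mathbb E\,d_i\|^2\le\mathbb E\|d_i\|^2$. ∎

## Appendix B. Proofs of Section IV-D

### A. Proof of Lemma 2

Let $e_t=\theta_t-\theta_{r(t)}$, so $e_0=0$. For $t\ge1$, (5) gives

$$e_t=\hat\theta_t-\hat\theta_{r(t)}+\alpha\sum_{j=1}^{t-r(t)}\mathbf 1_n\otimes\bar v_{t-j}.$$

Each index equals $r(t)$ for at most $K$ values of $t\ge1$. The sum consists of at most $K$ delayed copies of $\bar v$, with some entries deleted. Hence $\|e\|_T\le X+\sqrt K X+\alpha KU\le D$. The same identity with $t-1$ in place of $r(t)$ gives $\|\Delta\theta\|_T\le2X+\alpha U\le D$.

Given $\mathcal F_t$, the vector $\xi_{i,t}$ is the mean of $B$ independent centered copies of $d_i$, taken at the pair $(\theta_{i,t},\theta_{i,r(t)})$. Lemma 1 gives $\|\xi\|_T^2\le\Psi\|e\|_T^2/B$. Conditional independence across agents gives $\|\bar\xi\|_T^2=\|\xi\|_T^2/n$.

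Given the history before a reference batch is drawn, the resulting errors $\zeta_{i,t}$ are centered and independent across agents, with mean square at most $V/M$. This bounds $\|\bar\zeta\|_T^2$ by $V/(Mn)$. Finally, $\zeta_t$ changes only at the $S$ times $t=sK+1$. At such a time, $\zeta_{t-1}$ is determined by that history, so $\mathbb E\|\zeta_{i,t}-\zeta_{i,t-1}\|^2\le2V/M$. Thus $\|\Delta\zeta\|_T^2\le2VS/(MT)=2V/(MK)$. ∎

### B. Proof of Lemma 3

Applying $\mathbf I-\mathbf\Pi$ to (2) and (4) gives, for $t\ge1$,

$$\hat\theta_t=(\mathbf W-\mathbf\Pi)\hat\theta_{t-1}+\alpha\hat y_{t-1},\qquad\hat y_t=(\mathbf W-\mathbf\Pi)\hat y_{t-1}+(\mathbf I-\mathbf\Pi)\Delta v_t.\tag{12}$$

The triangle inequality for $\|\cdot\|_T$, with the entry $t=0$ separated, yields

$$X\le X_0+\sigma X+\alpha\|\hat y\|_T,\qquad\|\hat y\|_T\le Y_0+\sigma\|\hat y\|_T+\|\Delta v\|_T.$$

Hence $\rho^2X\le\rho X_0+\alpha Y_0+\alpha\|\Delta v\|_T$. By (10) and Lemmas 1 and 2,

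$$\|\Delta v\|_T\le\sqrt\Psi\,\|\Delta\theta\|_T+\|\Delta\zeta\|_T+2\|\xi\|_T\le3\sqrt\Psi\,D+\sqrt{\frac{2V}{MK}}.$$

Substituting the definition of $D$, we obtain

$$\rho^2X\le\rho X_0+\alpha Y_0+\alpha\sqrt{\frac{2V}{MK}}+3\alpha^2\sqrt\Psi\,KU+6\alpha\sqrt{\Psi K}\,X.$$

The last term is at most $\rho^2X/6$. Move it to the left, square, and apply the Cauchy–Schwarz inequality to the four remaining terms. Since $4\,(6/5)^2\le6$, the lemma follows. ∎
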